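# Identifiability of Latent Aggregative Games Beyond One Round

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent aggregative game predicts an outcome by letting its players respond to each other for $k$ rounds. Garg and Jaakkola showed that the signed interaction graph can be recovered when $k=1$, actions are binary and the player types are known. We extend their guarantee to multi-round and equilibrium play, where the strategies that players respond to are hidden and depend on the entire unknown game. Consider $n$ players with at most $d$ neighbors each. If the dynamics contract and $k\gtrsim\log d$, a short sequence of convex programs recovers influences of order $\sqrt{d\log n/M}$ from $M$ outcomes, as in the one-shot theorem. The method also accommodates unknown type parameters and multi-way actions. We then show that contraction is a sharp threshold for learning from equilibria with Gaussian types. Below it, polynomially many samples in $d$ and $\log n$ suffice. Anywhere above it, every estimator can require exponentially many samples in $d$, even if the equilibrium is unique.

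## 1 Introduction

Latent aggregative games (LAGs) were proposed by Garg and Jaakkola [1, 2] to model outcomes, such as votes, that follow a period of deliberation. A context determines the player types, the players repeatedly respond to weighted sums of their neighbors' strategies, and an action profile is drawn from the final strategies. The identifiability theorem of [1] (Theorem 3 there) says when the weights can be recovered from such profiles. It covers one round, binary actions and known types. The models fitted in that paper have five rounds, three actions and unknown types.

After one round, a player's action follows a sparse logistic regression on known initial strategies. The primal-dual witness method [3, 4] therefore applies, as do later refinements for generalized linear models [5, 6, 7]. All of these need observed regressors, and so do the regression methods for graphical games in [8, 9]. From the second round on, the regressors of a LAG are latent, the likelihood need not be concave, and a mistake about one player corrupts the regressors of others. In econometrics, unknown networks have been identified in linear interaction models [10]. Latent equilibrium probabilities are commonly handled by the nested pseudo-likelihood (NPL) iteration of Aguirregabiria and Mira [11], which has also been applied on known networks [12]. NPL can fail to converge to the truth [13], and its convergence theory in games is local and asymptotic [14, 15].

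We show that a penalized form of NPL, corrected for the unfinished dynamics, recovers the game without an initial estimate or sample splitting. The guarantee is non-asymptotic, allows fixed contexts, and holds throughout the region where the dynamics contract. To our knowledge, it is the first structure recovery guarantee for LAGs with more than one round.

Finally, we ask what happens outside that region. We construct games in which feedback hides the sign of an influence from any estimator that has subexponentially many samples. Such games exist as soon as the contraction coefficient exceeds one. A nearly matching exponential upper bound holds for every interaction strength and every number of rounds.

## 2 Multi-round strategic prediction model

We treat both versions of the model in [1] together.

- For binary actions, $q=1$, $\zeta$ is the logistic function, actions lie in $\{0,1\}$, and $L=1/4$.
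- For $q$-way actions, $\zeta$ is the softmax on $\mathbb R^q$, actions are standard basis vectors, and $L=1/2$.

Let $\Pi$ be the Euclidean projection onto the strategy set, which is $[0,1]$ or the simplex.

Player $i\in[n]$ has type $z_i=o_i+\theta_ix$. The context consists of $x\in[-1,1]^p$ and the offsets $o_i\in\mathbb R^q$, and it is observed. The matrix $\theta_i\in\mathbb R^{q\times p}$ is unknown. For the softmax we fix its last row to zero and omit those coordinates. Known types correspond to $p=0$. Given known constants $\alpha>0$ and $\nu\in[0,1]$, play proceeds by

$$\sigma_i^0=\zeta(z_i),\qquad \sigma_i^t=\zeta(u_i^t),\qquad u_i^t=\nu\sigma_i^{t-1}+\alpha\Big(\sum_{j\ne i}w_{ij}\sigma_j^{t-1}-z_i\Big).\tag{1}$$

The best response and gradient updates of [1] are $\nu=0$ and $\nu=1$. For each of $M$ contexts we observe actions $a_i\sim\sigma_i^k$, independent across players and contexts. The number of rounds $k$ is known. By $k=\infty$ we mean that $\sigma^k=\sigma^{k-1}$ is a fixed point of (1), which we call an equilibrium. We suppress the sample index and write $\mathbb E_M$ for the average over contexts.

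We collect the parameters of player $i$ in $\beta_i=\alpha(w_i,\theta_i)$. The true values $\beta_i^*$ lie in a known set

$$\mathcal B=\{\alpha(w,\theta):\ \|w\|_1\le\omega,\ \|\theta\|_1\le R\},$$

where both norms are entrywise. Put

$$b=\nu+\alpha\omega,\qquad \rho=Lb.$$

We call $\rho$ the *contraction coefficient*. When $\rho<1$, update (1) contracts in the norm $\max_i\|\sigma_i\|_2$.

**Parameter estimation.** A *belief* $Y$ assigns a strategy to every player in every context. Let $F_i(Y)$ be the matrix with columns $Y_j$ for $j\ne i$, and $-x_le_a$ for each entry $(a,l)$ of $\theta_i$. Define

$$U_i(\beta_i,Y)=\nu Y_i-\alpha o_i+F_i(Y)\beta_i,$$

so that $u_i^t=U_i(\beta_i,\sigma^{t-1})$. Let $\ell_i(\beta_i;Y)$ be the average cross-entropy between $a_i$ and $\zeta(U_i(\beta_i,Y))$. It is convex in $\beta_i$.

Let $D^k(\beta)=\sigma^{k-1}(\beta)-\sigma^k(\beta)$, obtained by simulating (1) with parameters $\beta$, and let $D^\infty=0$. Starting from $Y_i^{[0]}=\zeta(o_i)$, we compute for all players

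$$\beta_i^{[r]}\in\arg\min_{\beta_i\in\mathcal B}\ \ell_i(\beta_i;Y^{[r]})+\lambda_r\|\beta_i\|_1,\qquad \lambda_r=\max\Big\{\lambda,\Big(\frac{1+\rho}2\Big)^r\Big\},\tag{2}$$

$$Y_i^{[r+1]}=\Pi\Big[\zeta\big(U_i(\beta_i^{[r]},Y^{[r]})\big)+D_i^k(\beta^{[r]})\Big].\tag{3}$$

We stop at the first $T$ with $\lambda_T=\lambda$, and return $\hat\beta=\beta^{[T]}$ and $\hat Y=Y^{[T]}$. For the $\lambda$ chosen below, this takes $O(\log M/(1-\rho))$ passes of $n$ convex programs each. Without the penalty and the term $D^k$, the iteration is NPL [11].

## 3 Identifiability of the multi-round games

Let $S_i$ be the support of $\beta_i^*$, and let $s\ge1$ bound every $|S_i|$. Evaluating strategies at the true parameters, define

$$H_i=\mathbb E_M\big[F_i(\sigma^{k-1})^\top\,\nabla\zeta(u_i^k)\,F_i(\sigma^{k-1})\big].$$

In the one-shot setting, $\alpha^2H_i$ is the Hessian used in [1]. Our first assumption is the compatibility condition [16]: for some $\gamma,\kappa\in(0,1]$ and every $i$,

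$$\Delta^\top H_i\Delta\ \ge\ \frac\kappa s\|\Delta_{S_i}\|_1^2\qquad\text{whenever }\ \|\Delta_{S_i^c}\|_1\le(1+\gamma)\|\Delta_{S_i}\|_1.\tag{4}$$

We use the abbreviations

$$N=n+qp,\qquad K=1+(1+\alpha)R,\qquad Q=1+4(b+\alpha R),\qquad \bar c=\frac1\alpha+\frac1{1-\rho}.$$

Our second assumption concerns the number of rounds:

$$k=\infty\qquad\text{or}\qquad k\rho^{\max(k-1,1)}\le\frac{\gamma(1-\rho)^2}{2700\,\bar c}\sqrt{\frac{\kappa}{Qs}}.\tag{5}$$

In this section, $C$ and $c$ depend only on $\alpha,R,\gamma,\kappa$ and a lower bound on $1-\rho$. Condition (5) holds for all $k\ge C\log(2s)$. It holds for every $k$ when $\rho\le c/\sqrt s$.

**Theorem 1 (Recovery of weights and types).** *Let $\rho<1$ and $\delta\in(0,1)$, assume (4) and (5), and set*

$$\lambda=\frac{72K}{\gamma(1-\rho)^2}\sqrt{\frac{\log(2N^2/\delta)}M}.$$

*With probability at least $1-\delta$, the following hold for all players $i$.*

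*(a) $\displaystyle\|\hat\beta_i-\beta_i^*\|_1\le\frac{384\,Q}{\kappa\gamma(1-\rho)^2}\,s\lambda$.*

*(b) If also $v^\top H_iv\ge\kappa\|v\|_2^2$ for all $(s+1)$-sparse $v$, then*

$$\|\hat w_i-w_i^*\|_2+\|\hat\theta_i-\theta_i^*\|_F\le C\sqrt{s\log(N/\delta)/M}.$$

Suppose we discard the estimated weights whose magnitude is at most the bound in (b). Then only true neighbors remain, and every neighbor whose influence exceeds twice that bound is kept with the correct sign. These are the recovery conclusions of the one-shot theorem, now for multi-round play with unknown types. We do not need incoherence, an upper eigenvalue bound, or a separate condition $M\gtrsim d^2\log n$.

Exact recovery also extends under the eigenvalue and incoherence assumptions of [1] themselves.

**Theorem 2 (Exact recovery under incoherence).** *Let the types be known, let $\rho<1$, and let $d=\max_i|S_i|\ge1$. Suppose that for every $i$, with $S=S_i$,*

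$$\Lambda_{\min}(H_{i,SS})\ge C_{\min},\qquad |||H_{i,S^cS}H_{i,SS}^{-1}|||_\infty\le1-\gamma,$$

*where $|||\cdot|||_\infty$ is the largest $\ell_1$ norm of a row. Assume (5) with $s=d$ and $\kappa=\gamma^4C_{\min}$. If every nonzero weight satisfies*

$$|w_{ij}^*|\ge C\sqrt{d\log(n/\delta)/M},$$

*then (2)–(3), followed by the greedy selection in Section A, recovers all signed neighborhoods with probability at least $1-\delta$.*

## 4 A sharp threshold for identifiability

We now replace the assumptions on $H_i$ by a distribution on types. Actions are binary. The types are observed and independent, with $z_i\sim\mathcal N(\mu_i,\varsigma^2)$ and $|\mu_i|\le\bar\mu$ for a fixed $\bar\mu\ge b/(2\alpha)$.

Consider all games on $n$ players with $\|w_i\|_1\le\omega$, at most $d$ neighbors per player, and nonzero weights of magnitude at least $w_{\min}\le1$. Let $M_k(n,d,w_{\min})$ be the least sample size at which some estimator recovers the signs of all weights, in each such game, with probability at least $2/3$. If there are several equilibria, any rule depending on the types may select among them. Constants may now depend on $\alpha,\nu,\omega,\varsigma,\bar\mu$.

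**Theorem 3 (Threshold at $\rho=1$).**

*(a) If $\rho<1$, then for every $\varsigma>0$ and every $k$ with $C\log(2d)\le k\le\infty$,*

$$M_k(n,d,w_{\min})\le C\,d^4\,w_{\min}^{-2}\log n.$$

*This is achieved by thresholding the output of (2)–(3).*

*(b) If $\rho>1$, there is $\varsigma_0(\alpha,\nu,\omega)>0$ such that for $0<\varsigma\le\varsigma_0$, $d\ge C$ and $n\ge d^2$,*

$$M_\infty(n,d,c/d)\ge c\min\{e^{cd},n^c\}.$$

*This holds even among games with a unique equilibrium for every type vector.*

*(c) For every $\rho$, every $\varsigma>0$ and every $1\le k\le\infty$,*

$$M_k(n,d,w_{\min})\le \exp\big(Cd\log^2(2/w_{\min})\big)\log n.$$

For example, take $n=\lceil e^d\rceil$ and $w_{\min}=c/d$. The cost of learning from equilibria is polynomial in $d$ when $\rho<1$. For $\rho>1$ and small fixed type variance, it lies between $e^{cd}$ and $e^{Cd\log^2d}$.

Some cases remain open. Part (c) is our only bound at $\rho=1$, and also for the logarithmically many values of $k$ that violate (5). We do not claim that the power $d^4$ is optimal. The lower bound uses players who influence many others, and it does not show that $\rho<1$ is necessary once (4) is assumed. For $k=1$ with known types, [1] needs no restriction on $\rho$. All proofs are in the supplementary material.

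---

# Supplementary Material

## A Identifiability of multi-round LAGs

The argument rests on one observation. If a player is fitted to erroneous beliefs, the error in its fitted strategy is at most $\rho$ times the largest belief error, plus a term due to the penalty. The estimator thus inherits the contraction of the game. To use this, we must control the correction $D^k$, and we must bound the noise uniformly because the beliefs depend on the data. The decreasing penalty, a device from homotopy methods [18], keeps the $\ell_1$ error proportional to the belief error at every pass.

Throughout, $\rho<1$. We write $\sigma=\sigma^k(\beta^*)$, $\sigma^-=\sigma^{k-1}(\beta^*)$, $\|f\|_M^2=\mathbb E_M\|f\|_2^2$, $\|\Delta\|_H^2=\Delta^\top H\Delta$, and $\Gamma=\sqrt{Qs/\kappa}\ge1$. For $\beta\in\mathcal B^n$ with weight matrix $W$, the rows of $B=\nu I+\alpha W$ have $\ell_1$ norm at most $b\le4\rho$. Every column of $F_i(Y)$ has Euclidean norm at most one.

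**Lemma R1.** *Let $J=\nabla\zeta$ and $e=\zeta(u+h)-\zeta(u)$. Then $0\preceq J\preceq LI$, and*

$$\|e\|_2^2\le L\,e^\top h,\qquad h^\top J(u)h\le(1+2\|h\|_2)\,e^\top h,\qquad \|J(u+h)-J(u)\|_{\rm op}\le3\|e\|_2.$$

*Proof.* These facts are standard; compare [5]. We have $J=\operatorname{diag}(\zeta)-\zeta\zeta^\top$, which gives the last inequality. The form $h^\top J(u)h$ is the variance of the entries of $h$ under $\zeta(u)$, where in the binary case the entries are $h$ and $0$. It therefore lies in $[0,L\|h\|_2^2]$. Since $e=\bar Jh$ with $\bar J=\int_0^1J(u+th)\,dt$, the first inequality follows.

Every action probability at $u+th$ is at least $\exp(-2t\|h\|_2)$ times its value at $u$. A variance is a minimum of mean squared deviations, so the variances obey the same bound. Integrating, and using $\int_0^1\exp(-ct)\,dt\ge1/(1+c)$, gives the second inequality. ∎

**Lemma R2.** *For finite $k$, all $\beta,\beta'\in\mathcal B^n$, and every player and context,*

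$$b\,\|D_i^k(\beta)-D_i^k(\beta')\|_2\le28\,\bar c\,k\rho^{\max(k-1,1)}\max_j\|\beta_j-\beta_j'\|_1.$$

*Proof.* Lipschitz constants below refer to the norm $\max_j\|\beta_j\|_1$ and are uniform over players and contexts. Put $u^0=z$, and let $c_t$ be the Lipschitz constant of $u_i^t$. Then $c_0\le1/\alpha$ and $c_{t+1}\le\rho c_t+1$, so $c_t\le\bar c$. For $t\ge1$,

$$D_i^{t+1}=\bar J_i^t\sum_jB_{ij}D_j^t,$$

where $\bar J_i^t$ is the average of $J$ on the segment from $u_i^t$ to $u_i^{t+1}$. Hence $\|D_i^t\|_2\le2\rho^{t-1}$. By Lemma R1, $\bar J_i^t$ is $3L\bar c$-Lipschitz.

Let $\tau_t$ be the Lipschitz constant of $D_i^t$. Then $\tau_1\le2L\bar c\le\bar c$. Varying the three factors in turn gives

$$\tau_{t+1}\le\rho\tau_t+2\rho^{t-1}(3L\bar cb+L)\le\rho\tau_t+7\bar c\rho^{t-1}.$$

Thus $\tau_k\le7\bar ck\rho^{\max(k-2,0)}$. Multiplying by $b\le4\rho$ proves the claim. ∎

**Lemma R3.** *With probability at least $1-\delta$, for all $i$ and all $r\le T$,*

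$$\big\|\mathbb E_M\big[F_i(Y^{[r]})^\top(a_i-\sigma_i)\big]\big\|_\infty\le\gamma\lambda/6.$$

*Proof.* We peel off one update at a time, as is done for layered networks in [17]. For $\mathcal A\subset\mathbb R^{qM}$ let $G(\mathcal A)=\mathbb E\sup_{f\in\mathcal A}g^\top f$, where $g$ is standard Gaussian. We use three standard facts.

1. $G$ is additive over Minkowski sums. It is unchanged by translations, reflections and convex hulls.
2. The image of $\mathcal A$ under a $c$-Lipschitz map has width at most $cG(\mathcal A)$, by the Sudakov–Fernique inequality.
3. For at most $2N$ subsets of the ball of radius $\sqrt M$, the width of their union exceeds their largest width by at most $G_0=\sqrt{2M\log(2N)}$, by Gaussian concentration.

For a class $\mathcal Y$ of beliefs, let $\mathcal Y_j=\{Y_j:Y\in\mathcal Y\}$ and $G(\mathcal Y)=\max_jG(\mathcal Y_j)$. The sums $\sum_jB_{ij}Y_j$ lie in $b$ times the convex hull of $\bigcup_j\pm\mathcal Y_j$. The vectors $\theta_ix$ form a set of width at most $RG_0$. So the beliefs $(\zeta(U_i(\beta_i,Y)))_i$, with $\beta\in\mathcal B^n$ and $Y\in\mathcal Y$, have width at most

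$$\rho\,(G(\mathcal Y)+G_0)+L\alpha RG_0\le\rho\,G(\mathcal Y)+KG_0.$$

The class $\{\sigma^0(\beta)\}$ has width at most $LRG_0$. By induction, each class $\{\sigma^t(\beta)\}$ has width at most $KG_0/(1-\rho)$.

Let $\mathcal Y^{[0]}=\{Y^{[0]}\}$. Let $\mathcal Y^{[r+1]}$ consist of $Y^{[0]}$ and all results of applying (3) to any belief in $\mathcal Y^{[r]}$ with any parameters in $\mathcal B^n$. These classes are nested and do not depend on the actions, and $\mathcal Y^{[T]}$ contains all the iterates. The facts above give

$$G(\mathcal Y^{[r+1]})\le\rho\,G(\mathcal Y^{[r]})+KG_0+\frac{2KG_0}{1-\rho}+G_0.$$

Hence $G(\mathcal Y^{[T]})\le4KG_0/(1-\rho)^2$.

Fix a player $i$, a column of $F_i$ and a sign. Let $Z$ be the supremum of $M\,\mathbb E_M[f^\top(a_i-\sigma_i)]$ as the signed column $f$ ranges over the values given by $\mathcal Y^{[T]}$. Symmetrize with an independent copy $a_i'$, and replace the random signs by Gaussians at the cost of a factor $\sqrt{\pi/2}$. Since $\|a_i-a_i'\|_2\le\sqrt2$, fact 2 yields $\mathbb EZ\le\sqrt\pi\,G(\mathcal Y^{[T]})$.

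Changing one action changes $Z$ by at most $\sqrt2$. McDiarmid's inequality therefore gives $\mathbb P(Z>\mathbb EZ+t)\le\exp(-t^2/M)$. Take $t=\sqrt{M\log(2N^2/\delta)}$ and a union bound over the at most $2N^2$ choices. The result follows because $4\sqrt{2\pi}+1\le12$. ∎

The next lemma is the contraction step.

**Lemma R4.** *Let $\varepsilon>0$ and $\lambda'=(1-\rho)\varepsilon/(16\Gamma)$. Assume (4), and suppose that*

$$\sqrt L\,b\max_j\|Y_j-\sigma_j^-\|_M\le\varepsilon,\qquad \big\|\mathbb E_M[F_i(Y)^\top(a_i-\sigma_i)]\big\|_\infty\le\gamma\lambda'/6.$$

*Let $\beta_i$ minimize $\ell_i(\cdot\,;Y)+\lambda'\|\cdot\|_1$ over $\mathcal B$. Then $\Delta=\beta_i-\beta_i^*$ and $e=\zeta(U_i(\beta_i,Y))-\sigma_i$ satisfy*

$$\|e\|_M\le\sqrt L\Big(1+\frac{1-\rho}4\Big)\varepsilon,\qquad \|\Delta\|_{H_i}\le3\sqrt Q\,\varepsilon,\qquad \|\Delta\|_1\le\frac{24\,\Gamma\varepsilon}{\gamma(1-\rho)}.$$

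*Proof.* Put $S=S_i$, $h=U_i(\beta_i,Y)-U_i(\beta_i^*,\sigma^-)$ and $A=(\mathbb E_M[e^\top h])^{1/2}$. In every context $1+2\|h\|_2\le Q$. Lemma R1 thus gives

$$\|e\|_M\le\sqrt L\,A,\qquad \mathbb E_M[h^\top J(u_i^k)h]\le QA^2.$$

We can decompose $h$ in two ways:

$$h=F_i(Y)\Delta+\sum_jB_{ij}^*(Y_j-\sigma_j^-)=F_i(\sigma^-)\Delta+\sum_jB_{ij}(Y_j-\sigma_j^-).$$

Each of the two sums has $\|\cdot\|_M$ norm at most $\varepsilon/\sqrt L$. The second decomposition yields

$$\|\Delta\|_{H_i}\le\sqrt Q\,(A+\varepsilon).\tag{6}$$

Since $\beta_i^*$ is feasible, first-order optimality of $\beta_i$ gives

$$\mathbb E_M\big[(e+\sigma_i-a_i)^\top F_i(Y)\Delta\big]\le\lambda'(\|\beta_i^*\|_1-\|\beta_i\|_1).$$

Combining this with the first decomposition, we obtain

$$A^2\le A\varepsilon+\lambda'\Big[\|\Delta_S\|_1-\|\Delta_{S^c}\|_1+\frac\gamma6\|\Delta\|_1\Big].\tag{7}$$

Suppose first that $\|\Delta_{S^c}\|_1>(1+\gamma)\|\Delta_S\|_1$. Then $\|\Delta_{S^c}\|_1-\|\Delta_S\|_1\ge\gamma\|\Delta\|_1/3$, so the bracket is at most $-\gamma\|\Delta\|_1/6$. Hence $A\le\varepsilon$ and

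$$\gamma\lambda'\|\Delta\|_1/6\le A\varepsilon-A^2\le\varepsilon^2/4.$$

This is the claimed $\ell_1$ bound.

Otherwise (4) applies, and with (6) it gives $\|\Delta_S\|_1\le\Gamma(A+\varepsilon)$. The bracket is at most $2\|\Delta_S\|_1$. If $A\ge\varepsilon$, then (7) gives $A^2\le A\varepsilon+4\lambda'\Gamma A$. So in any event $A\le\varepsilon+4\lambda'\Gamma=(1+(1-\rho)/4)\varepsilon$, and $\|\Delta\|_1\le3\|\Delta_S\|_1\le7\Gamma\varepsilon$.

In both cases $A\le(1+(1-\rho)/4)\varepsilon$. Together with (6), this proves the other two bounds. ∎

**Proof of Theorem 1.** Work on the event of Lemma R3, and put $\varepsilon_r=16\Gamma\lambda_r/(1-\rho)$. We show by induction that

$$\sqrt L\,b\max_j\|Y_j^{[r]}-\sigma_j^-\|_M\le\varepsilon_r.\tag{8}$$

For $r=0$, the left side is at most $4$ and the right side is at least $16$. If (8) holds at $r$, then Lemma R4 applies to every player with $\lambda'=\lambda_r\ge\lambda$. We have $\sigma_i^-=\Pi[\sigma_i+D_i^k(\beta^*)]$, and $\Pi$ is nonexpansive. Lemma R2 and (5) therefore give

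$$\sqrt L\,b\,\|Y_i^{[r+1]}-\sigma_i^-\|_M\le\rho\Big(1+\frac{1-\rho}4\Big)\varepsilon_r+\frac{28\cdot24}{2700}(1-\rho)\varepsilon_r\le\frac{1+\rho}2\,\varepsilon_r\le\varepsilon_{r+1}.$$

The second term is absent when $k=\infty$. This proves (8). Part (a) is now Lemma R4 at $r=T$.

For (b) we use Maurey's sampling argument, as in [19]. Let $\Delta=\hat\beta_i-\beta_i^*\neq0$. Let $V$ equal $\|\Delta\|_1\operatorname{sign}(\Delta_j)e_j$ with probability $|\Delta_j|/\|\Delta\|_1$, and let $v$ average $s+1$ independent copies of $V$. The vector $v$ is $(s+1)$-sparse and the diagonal entries of $H_i$ are at most one. Thus

$$0\le\mathbb E\,v^\top(H_i-\kappa I)v\le\frac s{s+1}\Delta^\top(H_i-\kappa I)\Delta+\frac{\|\Delta\|_1^2}{s+1}.$$

Consequently $\kappa\|\Delta\|_2^2\le\|\Delta\|_{H_i}^2+\|\Delta\|_1^2/s$, which is at most $Cs\lambda^2$ by Lemma R4. ∎

**Proof of Theorem 2.** Fix $i$ and drop it from the notation. We first verify (4), following [16]. For $j\notin S$ let $\pi_j=H_{SS}^{-1}H_{Sj}$, so that $\|\pi_j\|_1\le1-\gamma$. The Schur complement of $H_{SS}$ is positive semidefinite. Hence, for $\Delta$ in the cone of (4),

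$$\|\Delta\|_H^2\ge\frac{C_{\min}}d\Big\|\Delta_S+\sum_{j\notin S}\pi_j\Delta_j\Big\|_1^2\ge\frac{\gamma^4C_{\min}}d\|\Delta_S\|_1^2.$$

So, with probability at least $1-\delta$, (8) and Lemma R4 hold for all players with $\varepsilon=\varepsilon_T\le C\sqrt{d\log(n/\delta)/M}$.

Let $\beta_{\min}$ be the smallest nonzero magnitude $\alpha|w_{ij}^*|$ in the game. By hypothesis, $\beta_{\min}\ge C_1\varepsilon$ for a constant $C_1$ that we may take as large as needed. Some player has exactly $d$ neighbors, so $d\beta_{\min}\le b$.

*Estimating the matrix.* Let

$$\hat H=\mathbb E_M\big[F_i(\hat Y)^\top J(U_i(\hat\beta_i,\hat Y))F_i(\hat Y)\big].$$

By Lemma R1, Lemma R4 and (8), every entry of $\hat H-H$ has magnitude at most

$$2L\max_j\|\hat Y_j-\sigma_j^-\|_M+3\|e\|_M\le14\varepsilon/b=:\chi.$$

For large $C_1$ we have $d\chi\le14/C_1\le\gamma C_{\min}/8\le1$. It follows that $\Lambda_{\min}(\hat H_{SS})\ge C_{\min}/2$. The entries of $\hat H_{Sj}-\hat H_{SS}\pi_j$ have magnitude at most $2\chi$, so for $j\notin S$,

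$$\|\hat H_{SS}^{-1}\hat H_{Sj}\|_1\le1-\gamma+4d\chi/C_{\min}\le1-\gamma/2.\tag{9}$$

For $\Delta=\hat\beta_i-\beta_i^*$, Lemma R4 also gives

$$\|\Delta\|_{\hat H}^2\le\|\Delta\|_H^2+\chi\|\Delta\|_1^2\le\vartheta^2,\qquad \vartheta:=\frac{25\sqrt{Q/\kappa}}{\gamma(1-\rho)}\,\varepsilon.$$

*Greedy selection.* We apply orthogonal matching pursuit, whose analysis follows [20, 21]. Factor $\hat H=X^\top X$. The columns $X_j$ have norm at most one. Let $P_I$ project onto the span of the columns indexed by $I$. Start from $I=\emptyset$. While $\max_j|X_j^\top(\mathrm{Id}-P_I)X\hat\beta_i|>\vartheta$, add a maximizing index to $I$. Then output the signs of the least squares coefficients of $X\hat\beta_i$ on $X_I$.

Suppose $I\subseteq S$. The residual is within distance $\vartheta$ of $v=(\mathrm{Id}-P_I)X\beta_i^*$. We can write $v=X_Sc$, where $c_j=\beta_{ij}^*$ for $j\in S\setminus I$. Let $\phi=\max_{j\in S}|X_j^\top v|$. By (9), $|X_j^\top v|\le(1-\gamma/2)\phi$ for $j\notin S$. If $I\ne S$, then

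$$\frac{C_{\min}}2\|c\|_2^2\le\|v\|_2^2=\sum_{j\in S\setminus I}c_jX_j^\top v\le\frac{\phi\,\|c\|_2^2}{\beta_{\min}}.$$

For large $C_1$ this gives $\phi>4\vartheta/\gamma$, and so $\phi-\vartheta>(1-\gamma/2)\phi+\vartheta$. The procedure therefore continues and adds an index from $S\setminus I$.

When $I=S$, we have $v=0$ and the procedure stops. The least squares coefficients are then within $\vartheta\sqrt{2/C_{\min}}<\beta_{\min}$ of the true ones, so all signs are correct. ∎

## B The threshold for Gaussian types

Below the threshold, the rest of the network cannot cancel a perturbation of a player's neighbors, and this yields (4). Above it, trees of noisy players can amplify a tiny signal, in the spirit of von Neumann's restoring organs [22]. Feeding the amplified signal back with a negative sign holds an aggregate almost constant.

### B.1 Proof of Theorem 3(a)

We verify (4) with $s=d$, $\gamma=1-\rho$ and $\kappa=c/d$. Fix $i$ with $S=S_i$ nonempty, since (4) is trivial otherwise. Take $\Delta$ in the cone with $\|\Delta_S\|_1=1$, so that $\|\Delta\|_1\le3$.

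Let $\sigma(z)$ be the equilibrium and $u(z)$ its logits. They are smooth by the implicit function theorem. Put

$$f(z)=\sum_{j\ne i}\Delta_j\sigma_j(z),\qquad v_j=\sigma_j(1-\sigma_j)\ge\tfrac14e^{-b-\alpha|z_j|}.$$

Differentiating the equilibrium equations gives

$$\partial_lu_j=\sum_hB_{jh}v_h\,\partial_lu_h-\alpha\mathbf 1\{l=j\},\qquad \partial_l\partial_{l'}\sigma_j=\zeta''(u_j)\,\partial_lu_j\,\partial_{l'}u_j+v_j\sum_hB_{jh}\,\partial_l\partial_{l'}\sigma_h.$$

Therefore $\sum_l|\partial_lu_j|\le\alpha/(1-\rho)$ and $\sum_{l,l'}|\partial_l\partial_{l'}\sigma_j|\le\alpha^2/(1-\rho)^3$ for all $j$. In particular, $\|\nabla f\|_2+\|\nabla^2f\|_F\le C$.

Next we bound the gradient from below. Set $\dot\sigma_j=\operatorname{sign}(\Delta_j)$ for $j\in S$. Define the remaining coordinates by the contracting linear system $\dot\sigma_j=v_j(B\dot\sigma)_j$, $j\notin S$. These coordinates satisfy $|\dot\sigma_j|\le\rho$. Then $\dot\sigma$ is the derivative of $\sigma$ in the direction $\dot z$ that is supported on $S$ and has entries

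$$\dot z_j=\frac{(B\dot\sigma)_j-\dot\sigma_j/v_j}{\alpha},\qquad |\dot z_j|\le\frac2{\alpha v_j}.$$

Thus, at every $z$,

$$\dot z^\top\nabla f\ge1-\rho(1+\gamma)=(1-\rho)^2.$$

Let $\mathbb E_S$ integrate over $z_S$ with the other types fixed. Since $\mathbb E_S\|\dot z\|_2^2\le Cd$, Cauchy–Schwarz gives $\mathbb E_S\|\nabla_Sf\|_2^2\ge c/d$.

Let $A_r$ be the squared norm of the degree $r$ Hermite component of $f$ as a function of $z_S$. Then

$$\sum_rrA_r=\varsigma^2\,\mathbb E_S\|\nabla_Sf\|_2^2,\qquad \sum_rr(r-1)A_r=\varsigma^4\,\mathbb E_S\|\nabla_S^2f\|_F^2.$$

By Cauchy–Schwarz again,

$$\mathbb E_Sf^2=\sum_rA_r\ge\frac{(\sum_rrA_r)^2}{\sum_rr^2A_r}\ge\frac c{d^2}.$$

Our lower bound on $v_i$ depends only on $z_i$, and $i\notin S$. Hence for $k=\infty$,

$$\Delta^\top(\mathbb EH_i)\Delta=\mathbb E[v_if^2]\ge c_1/d^2.$$

For finite $k$, contraction shows that each entry of $\mathbb EH_i$ is within $C\rho^{k-1}$ of its equilibrium value. This is at most $c_1/(36d^2)$ once $k\ge C\log(2d)$. If $M\ge Cd^4\log n$, Hoeffding's inequality puts all entries of all $H_i$ within $c_1/(36d^2)$ of their means, with probability at least $5/6$.

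Since $\|\Delta\|_1\le3$, condition (4) then holds with $\kappa=c/d$. Condition (5) also holds for $k\ge C\log(2d)$. Applying Theorem 1(a) conditionally on the types, with $\delta=1/6$, gives

$$\max_i\|\hat w_i-w_i^*\|_1\le Cd^2\sqrt{\log n/M}.$$

At the stated sample size this is below $w_{\min}/2$, and thresholding at $w_{\min}/2$ recovers all signs. ∎

### B.2 Proof of Theorem 3(b)

Choose the means $\mu_i=(\nu/\alpha+\sum_jw_{ij})/2$, which satisfy $|\mu_i|\le\bar\mu$. Put $y_i=2\sigma_i-1=\tanh(u_i/2)$. The equilibrium equations become

$$y_i=\psi\Big(\sum_jV_{ij}y_j+g_i\Big),\qquad V_{ij}=\frac{\alpha w_{ij}}{4-\nu},\qquad g_i=-\frac{2\alpha(z_i-\mu_i)}{4-\nu},$$

where $\psi$ is the inverse of $y\mapsto(\operatorname{artanh}y-\nu y/4)/(1-\nu/4)$. The function $\psi$ is odd and increasing. At $y=\psi(u)$ we have $1-\psi'(u)=y^2/(1-\nu/4+\nu y^2/4)$. Hence $|\psi(u)|\le|u|$ and

$$1-2u^2\le\psi'(u)\le1.\tag{10}$$

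Since $\rho>1$, we may define $\eta\in(0,1]$ by $1+\eta=\min\{2,\alpha\omega/(4-\nu)\}$. Any $V$ whose rows have $\ell_1$ norm at most $1+\eta$ is then admissible. Set $r=\lceil288/\eta\rceil$ and $x_*=\sqrt{\eta/192}$. Choose $\varsigma_0$ so that $\operatorname{Var}(g_i)\le\eta/24$.

Consider a complete $r$-ary tree of players in which each internal node places weight $V=(1+\eta)/r$ on each child. Suppose that every leaf receives the same input $t$ and outputs $\psi(t+g)$. Let $X_h(t)$ be the output at the root when the height is $h$. It is continuous and increasing in $t$. By symmetry, $\mathbb EX_h(-t)=-\mathbb EX_h(t)$.

**Lemma T1.** *For every $\varepsilon\in(0,x_*]$ there is a height $1\le h\le C\log(1/\varepsilon)$ with $\mathbb EX_h(\varepsilon)>x_*$.*

*Proof.* Write $x_h=\mathbb EX_h(\varepsilon)$. We have $x_0=\frac12\int_{-\varepsilon}^{\varepsilon}\mathbb E\psi'(t+g)\,dt$, so (10) gives $\varepsilon/2\le x_0\le\varepsilon$.

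Suppose $x_h\le x_*$. In a tree of height $h+1$, let $X_j^\pm$ be the outputs of the root's children under inputs $\pm\varepsilon$ and the same noise. Then

$$X_{h+1}(\varepsilon)-X_{h+1}(-\varepsilon)=\frac{1+\eta}r\sum_{j=1}^r(X_j^+-X_j^-)\int_0^1\psi'(U_t)\,dt,$$

where $U_t=g+\frac{1+\eta}r\sum_l\big(tX_l^++(1-t)X_l^-\big)$.

Condition on the subtree of child $j$. The mean of $U_t$ then has magnitude at most $2/r+2x_h$, and its variance is at most $4/r+\eta/24$. Its conditional second moment is thus at most

$$12/r+8x_h^2+\eta/24\le\eta/8.$$

Since $X_j^+-X_j^-\ge0$, inequality (10) gives

$$x_{h+1}\ge(1+\eta)(1-\eta/4)\,x_h\ge(1+\eta/2)\,x_h.$$

So $x_h$ grows geometrically until it first exceeds $x_*$. ∎

The tree in Lemma T1 has at most $\varepsilon^{-C_2}$ nodes, for a constant $C_2$. Take $\varepsilon=n^{-1/(4C_2)}$, which is at most $x_*$ when $d$ is large.

*The feedback loop.* Take $d'=\lfloor d/2\rfloor$ disjoint copies of the tree. Let every leaf place weight $V=-1/d'$ on each of the $d'$ roots. Call the result a *block*, and let $\bar y$ be the average output of its roots. The value $\bar y$ determines all strategies in the block, and the equilibrium equations reduce to

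$$\bar y=\frac1{d'}\sum_{j=1}^{d'}X_h^{(j)}(-\bar y).$$

The right side is continuous, bounded and decreasing in $\bar y$. So there is exactly one equilibrium for every type vector.

If $\bar y\ge\varepsilon$, monotonicity gives $\sum_jX_h^{(j)}(-\varepsilon)>0$. The summands are independent, lie in $[-1,1]$, and have mean below $-x_*$. By Hoeffding's inequality, this event has probability at most $\exp(-d'x_*^2/2)$. The case $\bar y\le-\varepsilon$ is symmetric. Therefore

$$\mathbb E|\bar y|\le\varepsilon+2\exp(-d'x_*^2/2)=:\chi.$$

*Two games that look alike.* Take two disjoint blocks, with root averages $\bar y$ and $\bar y'$, and one more player, labeled $0$, who influences nobody. In the first game, player $0$ places weight $V=1/(2d')$ on each root of the first block and $V=-1/(2d')$ on each root of the second. In the second game these signs are reversed.

Each game uses at most $dn^{1/4}+1\le n$ players, and we pad with isolated ones. For $d\ge r$, every player has at most $d$ neighbors, and every nonzero $|w_{ij}|$ is at least $3/(\alpha d)$. Both games have unique equilibria.

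The weights of player $0$ sum to zero, so the types have the same distribution in both games. All other players have identical strategies in the two games. By (10), the two action probabilities of player $0$ differ by at most $|\bar y-\bar y'|/2$. The laws of one observation, including its types, are thus within total variation distance $\chi$. The laws of $M$ observations are within $M\chi$.

An estimator that succeeds in both games with probability $2/3$ requires $M\chi\ge1/3$. This gives $M\ge c\min\{e^{cd},n^c\}$. ∎

### B.3 Proof of Theorem 3(c)

We use contexts in which extreme types pin down the neighbors' strategies. This is a finite-sample form of identification at infinity [23].

Let $\chi=c\,w_{\min}$ for a small constant $c$. Choose $Z=C\log(2/w_{\min})\ge1$ so that $b\max\{e^{-Z},e^{b-\alpha Z}\}\le\chi$. Consider a player $i$, a set $I\subseteq[n]\setminus\{i\}$ with $|I|\le2d$, and a pattern $y\in\{0,1\}^I$. Let $\mathcal E(i,I,y)$ be the event that $|z_i|\le1$ and, for each $j\in I$,

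$$z_j\le-Z\ \text{ if }y_j=1,\qquad z_j\ge Z\ \text{ if }y_j=0.$$

On this event, for $j\in I$, the strategy $\sigma_j^0$ is within $\chi/b$ of $1-y_j$. Every later strategy of $j$, and its strategy in any equilibrium, is within $\chi/b$ of $y_j$.

For $w$ supported in $I$, let $\pi_w(z_i,y)$ be the final strategy of player $i$ under (1) with weights $w$, when the other players' strategies are replaced by these pinned values. The update of player $i$ is a $1/4$-contraction in its own strategy. So $\pi_w$ is also defined for $k=\infty$. Moreover, $|\sigma_i^k-\pi_{w_i^*}|\le\chi$ on the event whenever $I\supseteq S_i$.

There are at most $(3n)^{2d+1}$ such events, and each has probability at least $\exp(-CdZ^2)$. At the stated sample size, the Chernoff and Hoeffding bounds give the following with probability at least $2/3$. Every event contains at least $Cd\chi^{-2}\log n$ contexts, and the average of $a_i-\sigma_i^k$ over those contexts has magnitude at most $\chi$.

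For player $i$, select any $d$-sparse $w$ with $\|w\|_1\le\omega$ such that the average of $a_i-\pi_w$ has magnitude at most $2\chi$ on every $\mathcal E(i,I,y)$ with $I\supseteq\operatorname{supp}w$. The true weights qualify. For any qualifying $w$, take $I=S_i\cup\operatorname{supp}w$. Then for every pattern $y$, the average of $\pi_w-\pi_{w_i^*}$ has magnitude at most $4\chi$.

Let $\Delta=w-w_i^*$. After exchanging the two vectors if necessary, the positive entries of $\Delta$ sum to some $P\ge\|\Delta\|_1/2$. We choose $y$ to separate the two pinned recursions.

- If $k=1$, take $y_j=\mathbf 1\{\Delta_j\le0\}$. The logits differ by $\alpha P$.
- If $k\ge2$, take $y_j=\mathbf 1\{\Delta_j>0\}$. The logit difference is at least $-\alpha P$ in round one, and hence at least $3\alpha P/4$ in round two. It is at least $\alpha P$ in every later round and in the limit.

All these logits have magnitude at most $b+\alpha$. Thus $\pi_w-\pi_{w_i^*}\ge c'\|\Delta\|_1$ throughout the event, where $c'>0$ does not depend on $\chi$. It follows that $\|\Delta\|_1\le4\chi/c'<w_{\min}/2$, and thresholding at $w_{\min}/2$ recovers all signs. ∎
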